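# Dense Cover-Free Families in Log-Star Many Stages, and Error-Tolerant Learning of a Hidden Hypergraph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a hidden hypergraph with $s$ edges of size at most $r$ by deterministic non-adaptive queries requires a cover-free family. Let $r\le s$ and $d=r+s$. Such a family on $n$ points has at least $\binom dr$ vectors and density at most $1/\binom dr$, and for large $n$ it has $\Omega(\binom dr\log n)$ vectors. For $s=O(r)$, we construct deterministically, in time linear in the size bound, a family whose size and density are both within a factor $d^{O(\log^* d)}$ of these limits. For general $s=\Theta(r)$, the earlier linear-time bounds lose a factor $2^{d^{1-o(1)}}$. A second construction works for all $r\le s$ and loses $d^{O(1)}r^{O(\log\min(s/r,\,r)\cdot(\log\log r)^3)}$. Both give deterministic non-adaptive learning algorithms whose number of queries and tolerated fraction of incorrect answers are optimal up to the same factors.

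**Keywords:** cover-free family, hidden hypergraph, monotone DNF, error-tolerant learning, derandomization

## 1 Introduction

In group testing for complexes [15], a set of $n$ items hides at most $s$ subsets, each of size at most $r$. A test reports whether a chosen pool contains one of them. Equivalently, we learn a hypergraph from edge-detecting queries, or an $s$-term $r$-MDNF from membership queries. Laboratory tests are slow and sometimes wrong. One therefore wants to fix all tests in advance and to survive an $\alpha$-fraction of incorrect answers.

The object behind this problem is the *cover-free family* (CFF). It is a list of binary vectors in which any $r$ positions receive ones and any other $s$ positions receive zeros in some vector. The queries of a deterministic non-adaptive learner must form a CFF, with $s-1$ in place of $s$ [2]. Abasi [1] introduced the *dense* CFF (DCFF), in which an $\alpha$-fraction of the vectors do this, and used it to tolerate errors.

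Throughout, $1\le r\le s$ and $d=r+s\le n$. Random vectors give a CFF of size $\binom dr d^{O(1)}\log n$. The question is how closely an efficient deterministic construction can match this. We call the ratio of the size to $\binom dr\log n$ the *overhead*.

The universal sets of Naor, Schulman and Srinivasan [13] have overhead $d^{O(\log d)}$ when $r=s$, but their overhead is exponential for any other fixed ratio $s/r$. Fomin, Lokshtanov, Panolan and Saurabh [8] obtain $2^{O(d/\log\log d)}$ for all ratios. Bshouty and Gabizon [5] obtain almost optimal size for all $r,s$. As recorded in [1, Section 3.2], their bound on the overhead is $2^{O(r\log\log d)}$ when $r$ exceeds about $\log^2d/\log\log d$, and $d^{O(\sqrt{r/\log r})}$ otherwise.

The three DCFFs of [1] trade size and density against time, and the densest takes time $d^{O(d)}$. The learning algorithm of [1] asks $O(r^{11}(4s)^{r+7}\log n)$ queries. Its tolerance is $r^{-r}/\binom dr$, up to polynomial factors.

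We prove the following. In asymptotic bounds, $\log x$ means $\max(1,\log_2x)$. Put
$$\Delta_1=d^{O((s/r)\log^*d)},\qquad \Delta_2=d^{O(1)}\,r^{O(\log\min(s/r,\,r)\cdot(\log\log r)^3)}.$$

▶ **Theorem 1.** *Let $\Delta\in\{\Delta_1,\Delta_2\}$. An $(n,(s,r),\alpha)$-DCFF with $\alpha\ge 1/(\binom dr\Delta)$ and size at most $N=\binom dr\Delta\log n$ can be constructed deterministically in time $O(Nn)$.*

▶ **Theorem 2.** *Let $\Delta\in\{\Delta_1,\Delta_2\}$. There is a deterministic non-adaptive algorithm that exactly learns $s$-term $r$-MDNF with at most $N=\binom dr\Delta\log n$ queries. It runs in time $O(Nn)$ and tolerates a $1/(\binom dr\Delta)$-fraction of incorrect answers.*

A little more time makes the overhead polynomial. Write $\log^{(j)}$ for the $j$-fold logarithm.

▶ **Theorem 3.** *For each fixed $j$, a DCFF of size $\binom drd^{O(1)}\log n$ and density $1/(\binom drd^{O(1)})$ can be constructed deterministically in time $2^{O(d\log^{(j)}d)}\,n\log n$.*

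Exhaustive derandomization gives the case $j=1$.

Section 2 contains definitions and known tools. Section 3 gives the two constructions and proves Theorems 1 and 3. Section 4 learns without errors on few variables, and Section 5 proves Theorem 2.

### 1.1 Optimality for $s=O(r)$

For $n$ large in terms of $d$, a CFF has $\Omega(\binom dr\log n)$ vectors [14]. Its density is at most $1/\binom dr$ [1], and a learner tolerates less than a $2/\binom dr$-fraction of errors (Lemma 4). So for $s=O(r)$, size, density, queries and tolerance are all within $d^{O(\log^*d)}$ of optimal. For $s\le r\,(\log r)^{O(1)}$ they are within $d^{O((\log\log d)^4)}$.

CFFs are also used in parameterized algorithms, under the name *lopsided universal sets*. For example, substituting Theorem 1 into [11, Lemma 3.2] lowers the $2^{o(k)}$ overhead of $k$-independence covering families to $k^{O(\log^*k)}$ on graphs of bounded degeneracy.

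We do not obtain polynomial overhead in linear time. For $s\ge r^{1+\Omega(1)}$ our overhead is polynomial in $d$ times a quasi-polynomial in $r$, and for constant $r$ we claim no improvement.

### 1.2 Construction idea overview

After hashing, the universe has size $d^{O(1)}$ and there are $2^{O(d\log d)}$ constraints, too many to list. The method of [13] cuts a constraint into $\log d$ pieces and pays a polynomial factor for each. We also pay a polynomial factor per piece, but we cut the *randomness* that generates a vector.

We reveal this randomness in stages. At each stage, the conditional probability of success is a function of the bits being revealed. If the function has a short description, we can handle all possible functions at once by exhaustive search.

In the first construction, the value of a position is an XOR of table entries indexed by nested hash values, as in tabulation hashing [6]. A position that is alone in a cell of an unrevealed table is still perfectly uniform, so it needs no address in the description. Only colliding positions do. Each finer level has exponentially fewer collisions, which pays for exponentially longer addresses. Thus $O(\log^*d)$ stages suffice.

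When $s\gg r$, we cannot afford one bit per zero. The second construction therefore alternates between averaging and merging blocks of positions. Its schedule, which squares a parameter in each round, is modelled on [7, 10].

## 2 Definitions and Preliminary Results

### 2.1 Monotone Boolean Functions

An *$s$-term $r$-MDNF* is a disjunction of at most $s$ conjunctions (terms), each of at most $r$ unnegated variables. We identify a term with its set of variables. We always use the unique reduced form, in which no term contains another. The variables that occur in it are *relevant*.

### 2.2 $\alpha$-Error Tolerant Learning

A non-adaptive algorithm fixes a list of assignments and receives the value of the target on each. It is *$\alpha$-error tolerant* if it outputs the target whenever at most an $\alpha$-fraction of these values are wrong.

▶ **Lemma 4.** *A deterministic non-adaptive $\alpha$-error tolerant algorithm for $s$-term $r$-MDNF has $\alpha<2/\binom dr$.*

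**Proof.** On the first $d-1$ variables, some pattern with $r$ ones occurs in at most a $1/\binom{d-1}r\le2/\binom dr$ fraction of the queries. Let $f$ be the disjunction of its $s-1$ zero variables, and let $M$ be the conjunction of its ones. The functions $f$ and $f\vee M$ differ only on those queries. ◀

### 2.3 Hash Families, Cover-Free Families and Generators

A vector $a\in\{0,1\}^n$ *separates* a pair $(R,Z)$ of disjoint sets if it is $1$ on $R$ and $0$ on $Z$. A list $A$ of vectors is an *$(n,(s,r))$-CFF* if every pair with $|R|\le r$ and $|Z|\le s$ is separated by some $a\in A$. It is an *$(n,(s,r),\alpha)$-DCFF* if every such pair is separated by at least $\alpha|A|$ of the vectors. It suffices to check pairs with $|R|=r$ and $|Z|=s$.

Let $p(r,s)=r^rs^s/d^d$. This is the maximum of $x^r(1-x)^s$ on $[0,1]$, and $1/p(r,s)\le(d+1)\binom dr$.

▶ **Lemma 5** (Bshouty [4]; see [1, Lemma 2]). *Let $m$ be the least power of two with $m\ge100k^2$. One can construct in linear time a list $H$ of $O(k^2\log n)$ maps $[n]\to[m]$ such that, on each set of at most $k$ points, at least $0.9|H|$ of the maps are injective.*

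Take $k=d$ and compose $H$ with an $(m,(s,r))$-CFF $A$, as in [1, Lemma 6]. The result is an $(n,(s,r),0.9/|A|)$-DCFF of size $|H||A|$. **So for Theorems 1 and 3 it suffices to construct a CFF on $m=O(d^2)$ points.**

▶ **Lemma 6** ([12, 3]). *For $D\le w$ there is a multiset $Y\subseteq\{0,1\}^w$ of size $2^{O(D)}(\log w)^{O(1)}$ in which every pattern on $D$ coordinates has frequency at least $2^{-D-1}$. It can be constructed in time $|Y|w^{O(1)}$.*

▶ **Lemma 7** (Gopalan, Kane and Meka [9]). *There is an explicit generator with outputs in $\Omega^k$ and seed length $O(L(\log L)^2)$, where $L=\log(|\Omega|k/\varepsilon)$, with the following property. For all real functions $\phi_c$ on $\Omega$ and all real $y$, the probabilities of the event $\sum_c\phi_c(\omega_c)\ge y$ under the generator and under the uniform distribution differ by at most $\varepsilon$.*

By taking logarithms, the same holds for the distribution function of any product of nonnegative functions $\prod_c\phi_c(\omega_c)$. Only the second construction uses Lemma 7.

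## 3 Explicit Dense Cover-Free Family Constructions

**Table 1.** The size is $\binom dr\Delta\log n$ and the density is at least $1/(\binom dr\Delta)$.

| Construction | Overhead $\Delta$ | Time |
|---|---|---|
| I | $d^{O((s/r)\log^*d)}$ | linear |
| I, with fixed $j$ | $d^{O(1)}$ | $2^{O(d\log^{(j)}d)}n\log n$ |
| II | $d^{O(1)}r^{O(\log\min(s/r,r)(\log\log r)^3)}$ | linear |

### 3.1 Weightings

Expectations are over the uniform distribution unless stated otherwise. A *weighting* of a finite set $X$ is a list of pairs $(x,\pi)$ with $x\in X$ and $\pi>0$, whose weights $\pi$ sum to at most $1$. It has *loss at most $\Gamma$* on a function $F\ge0$ if some pair satisfies
$$\pi F(x)\ge \mathbb E[F]/\Gamma .$$
One may think of $\log(1/\pi)$ as the length of a prefix codeword for $x$. The *product* of weightings lists all tuples of pairs and multiplies their weights.

▶ **Lemma 8** (Stages). *Let $F\ge0$ be a function on $X_1\times\dots\times X_\ell$, and let $W_i$ be a weighting of $X_i$. Suppose that, for all $i$ and all $x_1,\dots,x_{i-1}$, the weighting $W_i$ has loss at most $\Gamma_i$ on the* stage function
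$$x_i\mapsto\mathbb E[F\mid x_1,\dots,x_i].$$
*Then the product weighting has loss at most $\prod_i\Gamma_i$ on $F$.*

**Proof.** Choose the pairs in order, so that
$$\pi_i\,\mathbb E[F\mid x_1,\dots,x_i]\ge\mathbb E[F\mid x_1,\dots,x_{i-1}]/\Gamma_i.$$
Then multiply these inequalities. ◀

Suppose that a weighting has loss at most $\Gamma$ on the indicator of an event of probability at least $\beta$. Then some pair of weight at least $\beta/\Gamma$ lies in the event, and there are at most $\Gamma/\beta$ pairs of such weight. For a product of sorted lists, backtracking enumerates these pairs with polynomial delay. This is how weightings become CFFs.

▶ **Lemma 9** (One stage). *Suppose we are given at most $2^D$ nonnegative functions on $\{0,1\}^w$. Each depends on at most $D$ coordinates and is given by these coordinates and a truth table. Then we can compute one weighting that has loss $(D+\log w)^{O(1)}$ on all of them. The time is $2^{O(D)}$ times a polynomial in $w$ and the bit length of the values.*

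**Proof.** Take $Y$ from Lemma 6, or $Y=\{0,1\}^w$ if $w<D$. Let $z=\lceil\log|Y|\rceil$. The average of each $F$ over $Y$ is at least $\mathbb E[F]/2$.

Sort the values of $F$ on $Y$ as $F_1\ge F_2\ge\cdots$. Since $\sum_{i\le|Y|}1/i\le z+1$, some $i$ satisfies
$$F_i\cdot\frac i{|Y|}\ge\frac{\mathbb E[F]}{2(z+1)}.$$
Let $Y_F$ consist of the first $i$ points in this order. Let $j(F)\in\{0,\dots,z\}$ be the least $j$ with $2^{-j}\le i/|Y|$.

For each $j$, the greedy algorithm finds at most $2^j(D+1)$ points that meet every $Y_F$ with $j(F)=j$. Give each of these points weight $2^{-j}/((D+1)(z+1))$. The total weight is at most $1$. Since $2^{-j(F)}\ge i/(2|Y|)$, the loss on $F$ is at most $4(z+1)^2(D+1)$. ◀

### 3.2 First Construction

Let $m=2^\lambda\ge4d$, and let $b$ be a positive multiple of $32$. Define
$$b_1=b,\qquad b_{i+1}=2^{b_i/4}.$$
Let $J$ be the first index with $b_J\ge\lambda$, and then reset $b_J$ to $\lambda$. Before the reset we have $b_{i+1}/32\ge2^{b_i/32}$, so $J=O(\log^*\lambda)$. Put
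$$u_0=d,\qquad u_i=d\,2^{-b_i/2}\quad(1\le i<J).$$
We use the following consequences of the definitions:
$$u_i\le d/b_{i+1}^2\ \ (1\le i<J),\qquad\sum_{1\le i<J}2^{-b_i/2}\le2^{-15},\qquad\sum_{1\le i<J}u_ib_i\le d,\qquad\sum_{i\le j}b_i\le3b_j.\tag{1}$$

▶ **Theorem 10.** *For any $r,s\ge1$, in either order, an $(m,(s,r))$-CFF of size $m^{O(J)}/p(r,s)$ can be constructed in time $2^{O(bd)}m^{O(1)}+m^{O(J)}/p(r,s)$.*

**The cells.** Identify $[m]$ with $\mathbb F_{2^\lambda}$, and fix $c\ne0$. The *level-$i$ cell* of $v$ consists of the first $\min(\lambda,\lceil\log d\rceil+b_i)$ bits of $cv$. The levels are nested, level $i$ has at most $2d\,2^{b_i}$ cells, and the cells of level $J$ are single points.

Fix a pair $(R,Z)$ with $|R|=r$ and $|Z|=s$, and let $S=R\cup Z$. Let $X_i$ be the set of points of $S$ that share their level-$i$ cell with another point of $S$. Note that $X_J=\emptyset$.

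For a random $c\ne 0$, two distinct points share a level-$i$ cell with probability at most $2^{-b_i}/d$. Hence $\mathbb E|X_i|\le d2^{-b_i}$. By Markov's inequality and (1), some $c$ satisfies
$$|X_i|\le u_i\qquad(1\le i<J).\tag{2}$$
The construction tries every $c$. In the analysis we fix one that satisfies (2).

**The tables.** For $1\le i\le j\le J$, let $T_{j,i}$ be a table with one $b_i$-bit entry for each level-$j$ cell. Define the $i$th *digit* of $v$ by
$$y_i(v)=\bigoplus_{j=i}^JT_{j,i}[\text{level-}j\text{ cell of }v].$$
Let $y(v)\in[0,1)$ have binary expansion $0.y_1(v)y_2(v)\cdots y_J(v)$. Round $r/d$ down to the same number of bits, obtaining $\tau=0.\tau_1\tau_2\cdots\tau_J$. The tables define the vector $a$ with $a_v=1$ if and only if $y(v)<\tau$.

Let $U_0=S$, and let $U_i$ be the set of points of $S$ whose first $i$ digits equal those of $\tau$. We call these points *tied*. Let $G$ be the event that $a$ separates $(R,Z)$ and that $|U_i|\le u_i$ for all $1\le i<J$.

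▶ **Lemma 11.** *For uniformly random tables, $\Pr[G]\ge p(r,s)/2$.*

**Proof.** The tables $T_{J,i}$ make the numbers $y(v)$ independent and uniform. Since $2^{-\lambda}\le1/(4d)$, we have
$$\frac rd\Big(1-\frac1{4r}\Big)\le\tau\le\frac rd.$$
So $a$ separates $(R,Z)$ with probability $\tau^r(1-\tau)^s\ge\frac34p(r,s)$. Conditioned on this,
$$\mathbb E|U_i|\le2^{-b_i}\Big(\frac r\tau+\frac s{1-\tau}\Big)\le3d\,2^{-b_i}.$$
By Markov's inequality and (1), all the bounds $|U_i|\le u_i$ then hold with probability more than $2/3$. ◀

**The stages.** We reveal the tables in $2J-1$ stages.

1. For $j=J,J-1,\dots,2$, *descending stage $j$* reveals the tables $T_{j,i}$ with $i<j$.
2. For $j=1,2,\dots,J$, *ascending stage $j$* reveals $T_{j,j}$.

The next lemma is the heart of the construction.

▶ **Lemma 12.** *For each stage there is a list of $2^{O(bd)}$ functions, each depending on $O(bd)$ bits, that contains every stage function of the indicator of $G$. The list does not depend on $R$, on $Z$, on the choice of $c$ satisfying (2), or on the earlier tables. It can be computed in time $2^{O(bd)}m^{O(1)}$.*

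**Proof.** Consider the situation just after a stage. Call digit $i$ *open* if one of its tables is unrevealed, and let $\ell(i)$ be the highest level of such a table.

- After descending stage $j$, all digits are open and $\ell(i)=\max(i,j-1)$.
- After ascending stage $j$, the open digits are those with $i>j$, and $\ell(i)=i$.

Let the *shift* $\sigma_i(v)$ be the XOR of the revealed entries in $y_i(v)$. Because the levels are nested, the XOR of the unrevealed tables of digit $i$ is a uniformly random function of the level-$\ell(i)$ cell. These functions are independent for different $i$. A point of $S\setminus X_{\ell(i)}$ is alone in its cell, so its $i$th digit is uniform and independent of the other digits on $S$, whatever its shift is. Therefore:

> The conditional law of an open digit $i$ on $S$ is determined by the partition of $S$ into level-$\ell(i)$ cells and by the shifts $\sigma_i$ on $X_{\ell(i)}$.

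Now define the *active set* $A$ of the stage.

In descending stage $j$, let $A=X_{j-1}$. By the statement above, the stage function reads the new tables only at the cells of $A$.

In ascending stage $j$, the digits before $j$ are known. If they already rule out $G$, the stage function is zero, and we include the zero function in the list. Otherwise they matter only through the tied set $A=U_{j-1}$, and the stage function again reads the new table only at the cells of $A$.

In both cases $|A|\le u_{j-1}$. By (1), the function reads at most $3b_j|A|=O(bd)$ bits. It is determined by the following data.

(a) *The shape of $S$.* Order $S$ by the bit strings $cv$, so that the cells are intervals. Record which points belong to $R$ and which belong to $A$. For each consecutive pair, record in unary the number of levels at which the two points share a cell. This takes $O(d+\sum_i|X_i|)=O(d)$ bits and determines all the partitions and all the sets $X_i$.

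(b) *The set of level-$j$ cells that meet $A$.* Together with (a), this gives the cell of each active point. With $u=u_{j-1}$, there are at most $(2ed\,2^{b_j}/u)^u$ possibilities. This is $2^{O(bd)}$ for $j=1$. For $j\ge2$ it is $2^{O(d)}$, because the expression increases with $u$ in this range and $u\le d/b_j^2$.

(c) *The shifts on $A$, before the stage, of the digits that the stage touches.* These take at most $3b_j|A|=O(bd)$ bits.

(d) *The shifts $\sigma_i$ on $X_i$, for every other open digit $i$.* These take at most $\sum_{1\le i<J}u_ib_i\le d$ bits.

So there are $2^{O(bd)}$ descriptions. It remains to evaluate the function from a description and a setting of the bits it reads.

Use dynamic programming over the open digits, with the tied set as the state. A transition from $U$ to $U'\subseteq U$ at digit $i$ requires that digit to equal $\tau_i$ on $U'$, to be smaller on $R\cap(U\setminus U')$, and to be larger on $Z\cap(U\setminus U')$. Its probability is a product over the level-$\ell(i)$ cells, and each factor is found by trying the $2^{b_i}\le m$ possible values. Discard the states that violate a bound $|U_i|\le u_i$, and at the end accept if no point of $R$ is tied. This takes time $4^dm^{O(1)}$. ◀

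**Proof of Theorem 10.** We may assume $b=O(\lambda)$, since all $b\ge\lambda$ give the same construction. Apply Lemma 9 to each list of Lemma 12, with loss $m^{O(1)}$. By Lemma 8, the product weighting has loss $\Gamma=m^{O(J)}$ on the indicator of $G$.

For every $c\ne0$ and every tuple of tables of weight at least $p(r,s)/(2\Gamma)$, output the corresponding vector. There are at most $2m\Gamma/p(r,s)$ vectors. By Lemma 11, one of them separates $(R,Z)$. ◀

**Proof of Theorem 3.** Use the $m=O(d^2)$ of Lemma 5 and $b=32\lceil\log^{(j)}d\rceil$. The recurrence gives $J\le j$. ◀

**Proof of Theorem 1 for $\Delta_1$.** We use the interval splitting of [13]. Let $b=32$ and $\ell=\lceil c_0d/r\rceil$ for a large constant $c_0$.

Consider every partition of $[m]$ into $\ell$ intervals, possibly empty. Consider also every choice of $r_i,s_i\ge0$ with $\sum r_i=r$, $\sum s_i=s$ and $r_i+s_i\le\lceil d/\ell\rceil$. There are $m^{O(\ell)}$ choices in all.

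For each choice, use on the $i$th interval the CFF of Theorem 10 for $(r_i,s_i)$, or a constant vector if $r_is_i=0$. Output all concatenations. Every pair $(R,Z)$ fits one of the choices, so the result is a CFF. Moreover,
$$\prod_ip(r_i,s_i)\ge\prod_i(r/d)^{r_i}(s/d)^{s_i}=p(r,s),$$
so its size is at most $m^{O(\ell J)}/p(r,s)\le\binom dr\Delta_1$.

For large $c_0$, the searches take time $2^{O(\lceil d/\ell\rceil)}m^{O(1)}\le2^rm^{O(1)}$, and $2^r\le\binom dr$. ◀

### 3.3 Second Construction

We first treat $s\le16r^5$, so that $m=r^{O(1)}$. We may assume that $r$ exceeds a large constant, since otherwise we can output all of $\{0,1\}^m$.

Put $t=\lceil\log(d/r)\rceil=O(\log r)$ and $\theta=1/t$. Let $B_0$ be the power of two in $[3r,6r)$. Let $V=(48B_0^2)^t$, and let $Q=r^{O(t)}$ be the least power of two that is at least $64B_0^3V^2$.

For $f\ge0$ with positive mean, define
$$M(f)=\mathbb E[f^{1+\theta}]\big/\mathbb E[f]^{1+\theta}\ \ge 1.$$
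This quantity is multiplicative over independent factors. A product $F=\prod_{c=1}^kf_c(\omega_c)$ is *$B$-light* if $\sum_c(M(f_c)-1)\le B$.

Give each position $v$ a symbol $\omega_v\in\{0,\dots,m-1\}$, and set $a_v=1$ if and only if $\omega_v/m<\tau$. Here $\tau$ is $r/d$ rounded down to a multiple of $1/m$. The indicator $F_0$ that $a$ separates $(R,Z)$ is a product of indicators. As in Lemma 11, $\mathbb E[F_0]\ge p(r,s)/2$.

A point of $R$ contributes $\tau^{-\theta}-1\le2$ to the sum that defines lightness. A point of $Z$ contributes $(1-\tau)^{-\theta}-1\le r/s$. So $F_0$ is $B_0$-light.

▶ **Lemma 13** (Merging). *Let $B\le B_0$, $k\le r^{O(1)}$ and $|\Omega|\le r^{O(t)}$. One can construct, in time polynomial in their number, $r^{O(t(\log\log r)^2)}$ maps $\Phi:[Q]^B\to\Omega^k$ with the following property. For every $B$-light $F$ on $\Omega^k$, there are a map $\Phi$ and nonnegative functions $g_1,\dots,g_B$ on $[Q]$ such that*
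$$F(\Phi(z))\ge\prod_jg_j(z_j),\qquad\prod_j\mathbb E[g_j]\ge\frac{\mathbb E[F]}2,\qquad\sum_jM(g_j)\le56B.$$
*If every factor of $F$ takes only one nonzero value, then so does every $g_j$.*

**Proof.** Scale the factors to have mean $1$.

*Grouping.* For $h:[k]\to[B]$, let $Y_j=\prod_{h(c)=j}M(f_c)$. For a uniformly random $h$,
$$\mathbb E[Y_j]=\prod_c\Big(1+\frac{M(f_c)-1}B\Big)\le e.$$
Draw $h$ instead from the generator of Lemma 7, with error $1/(80B)$. Then some $Y_j$ exceeds $20B$ with probability at most $e/20+1/80<1/4$. Also $\mathbb E[\min(Y_j,20B)]\le e+1/4<3$. By Markov's inequality, some output $h$ has $\sum_jY_j\le6B$. Fix it.

*Shortening the input.* The function $P_j=\prod_{h(c)=j}f_c$ has mean $1$, and $\mathbb E[P_j^{1+\theta}]=Y_j\le6B$. Hence
$$\mathbb E[\min(P_j,V)]\ge1-6B/V^\theta\ge1-1/(8B).$$
Let $\mathrm{Gen}$ be the generator for $\Omega^k$ with error $1/(8BV^2)$, and let $G_j=\min(P_j\circ\mathrm{Gen},V)$. Integrating the tail probabilities gives
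$$\mathbb E[G_j]\ge1-\frac1{4B},\qquad\sum_j\mathbb E[G_j^{1+\theta}]\le\sum_j(Y_j+1)\le7B.$$

*Sampling.* Choose $Q$ pairwise independent uniform seeds $\xi_1,\dots,\xi_Q$, using a random affine function over a sufficiently large field of characteristic two. Put $g_j(z)=G_j(\xi_z)$.

By Chebyshev's inequality, the mean of $g_j$ falls below $1-1/(2B)$ with probability at most $16B^2V^2/Q\le1/(4B)$. By Markov's inequality, $\sum_j\mathbb E[g_j^{1+\theta}]\le14B$ with probability at least $1/2$. So some choice of seeds satisfies this bound and makes every mean at least $1-1/(2B)$. For this choice, $\prod_j\mathbb E[g_j]\ge1/2$ and $\sum_jM(g_j)\le56B$.

Define $\Phi(z)_c=\mathrm{Gen}(\xi_{z_{h(c)}})_c$. Then $F(\Phi(z))=\prod_jP_j(\mathrm{Gen}(\xi_{z_j}))\ge\prod_jg_j(z_j)$. The list contains one map for each choice of $h$ and of the affine function. Both applications of Lemma 7 have $L=O(t\log r)$, which gives the stated count. The last claim follows from the definition of $g_j$. ◀

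▶ **Lemma 14** (Averaging). *Let $z_1,\dots,z_K$ be uniform and pairwise independent, and let $f=\frac1K\sum_ig(z_i)$. Then $M(f)\le1+K^{-\theta}M(g)$.*

**Proof.** Assume that $\mathbb E[g]=1$. Since $\theta\le1$, for each $i$ we have
$$f^\theta\le\big(g(z_i)/K\big)^\theta+\Big(\frac1K\sum_{i'\ne i}g(z_{i'})\Big)^\theta.$$
Given $z_i$, the last term has expectation at most $1$, by pairwise independence and Jensen's inequality. Therefore $\mathbb E[g(z_i)f^\theta]\le K^{-\theta}M(g)+1$. Average over $i$. ◀

▶ **Theorem 15.** *For $r\le s\le16r^5$, an $(m,(s,r))$-CFF of size $\binom dr r^{O(t(\log\log r)^3)}$ can be constructed in time of the same form.*

**Proof.** Let $\gamma_1$ be the least power of two that is at least $\log^4r$. For $i\ge1$, put $\gamma_{i+1}=\gamma_i^2$ and $B_i=\max(1,B_0/\gamma_i)$. We have $B_i=1$ after $O(\log\log r)$ rounds.

Round $i\ge0$ builds a weighting for $B_i$-light products from the weighting built by round $i+1$. Round $0$ only has to handle the functions $F_0$.

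First apply Lemma 13 with $B=B_i$. Suppose we have a weighting of $[Q]^B$ for the products $\prod_jg_j$. Take its images under all the maps $\Phi$, and divide the weights by the number of maps. This gives a weighting for $F$, with the loss multiplied by $r^{O(t(\log\log r)^2)}$.

If $B_i=1$, the uniform weighting of $[Q]$ has loss at most $Q$, and we stop. Otherwise, let $\kappa=t\log(64B_i/B_{i+1})$. Identify $[Q]$ with $\mathbb F_Q$, and $\{0,1\}^\kappa$ with a subset of it. Write
$$z_j=x_j+x_j'w_j,\qquad x_j,x'_j\in\mathbb F_Q,\quad w_j\in\{0,1\}^\kappa.$$
We apply Lemma 8, revealing all the pairs $(x_j,x_j')$ first and the strings $w_j$ afterwards.

The first stage function is $\prod_jf_j(x_j,x_j')$, where $f_j$ is the average of $g_j(x_j+x_j'w)$ over $w$. By Lemma 14,
$$\sum_j(M(f_j)-1)\le56B_i\,2^{-\kappa\theta}\le B_{i+1}.$$
So round $i+1$ supplies a weighting for it. It remains to reveal the strings $w_j$. All the stage functions are products over $j$, and multiplying a function by a constant does not change the loss.

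*Round $0$.* Here $\kappa=O(t\log\log r)$, and each $g_j$ is a multiple of an indicator. Reveal one bit of every $w_j$ at a time. The factor for $j$ is then proportional to a pair of integers in $[0,2^\kappa]$, so it has a description of $2(\kappa+1)$ bits.

Split the indices $j$ into $O(\log\log r)$ fixed groups, each with total description length at most $\delta rt$, for a small constant $\delta$. Treat each bit of each group as one stage. There are $O(t(\log\log r)^2)$ stages. Lemma 9 handles each with loss $r^{O(1)}$. Since $\log\binom dr\ge rt/2$, it takes time at most $\binom drr^{O(1)}$ if $\delta$ is small enough.

*Round $i\ge1$.* Here $\kappa=O(t\log\gamma_i)$. Reveal $\nu=\lfloor\frac12\log\gamma_i\rfloor$ bits of every $w_j$ at a time, so that there are $O(t)$ stages.

In a nonzero stage function, scale each factor to have maximum $1$. Its mean is then at least $2^{-\nu}$. Round its values down to multiples of $2^{-\nu}/(2B_i)$. This lowers the mean of the product by at most a factor of $2$. The rounded product has a description of
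$$O(B_i2^\nu\log r)=O\big(r\log r/\sqrt{\gamma_i}\big)=O(r/\log r)$$
bits. So Lemma 9 again gives loss $r^{O(1)}$ in time at most $\binom drr^{O(1)}$.

Each of the $O(\log\log r)$ rounds multiplies the loss by $r^{O(t(\log\log r)^2)}$. The total loss on $F_0$ is therefore $\Gamma=r^{O(t(\log\log r)^3)}$. The final weighting is the image of a product of explicit lists that do not depend on $(R,Z)$. Output the vectors of weight at least $p(r,s)/(2\Gamma)$. ◀

**Proof of Theorem 1 for $\Delta_2$.** If $s\le16r^5$, then $t=O(\log\min(s/r,r))$, and Theorem 15 applies.

Suppose that $s>16r^5$. As in the third construction of [1], we control most of the zeros by a first-moment bound. Let $q$ be the power of two with $s/(2r^2)<q\le s/r^2$. Then $q>8r^3$ and $q^2>4rs$.

Take a pairwise independent family of $d^{O(1)}$ maps $(g,h):[m]\to\mathbb F_q^2$. For each of these maps, and each polynomial $P$ over $\mathbb F_q$ of degree at most $r$, form the vector $a$ with $a_v=1$ if and only if $P(g(v))=h(v)$.

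Fix $(R,Z)$. Since $r^2/(2q)+rs/q^2<1$, for some map, $g$ is injective on $R$ and no point of $Z$ has the same image under $(g,h)$ as a point of $R$. Exactly $q$ polynomials then make $a$ equal to $1$ on $R$. Each point of $Z$ receives $1$ from at most one of them. Hence one of these vectors has at most $s'=\lfloor s/q\rfloor$ ones on $Z$, where $r^2\le s'<2r^2$.

Output all bitwise conjunctions of these $q^{r+1}d^{O(1)}$ vectors with the vectors of an $(m,(s',r))$-CFF. The latter is given by Theorem 15 and Lemma 5. The result is an $(m,(s,r))$-CFF. Its size is at most $\binom dr\Delta_2$, because
$$\binom{r+s'}r\le\frac{(s/q)^r(1+1/r)^r}{r!}\le\frac e{q^r}\binom dr .$$ ◀

## 4 Direct Usage of a CFF: Learning on Few Variables

The next lemma is a simple form of the decoding method of Abasi, Bshouty and Mazzawi [2].

▶ **Lemma 16.** *Given an $(m,(s,r))$-CFF $A$, one can non-adaptively learn an $s$-term $r$-MDNF on $m$ variables from $Q_0=(m+1)|A|$ correct answers, in time $|A|(ms)^{O(1)}$.*

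**Proof.** For each $a\in A$, query $a$ and the $m$ vectors obtained by setting one coordinate of $a$ to $0$. If $f(a)=1$, let $T_a$ be the set of coordinates for which this change gives the answer $0$. Then $T_a$ is the intersection of the terms that $a$ satisfies.

Fix a term $T$, and choose from each other term a variable outside $T$. Some $a\in A$ is $1$ on $T$ and $0$ on the chosen variables, and for this $a$ we have $T_a=T$. So the terms are exactly the maximal sets among the $T_a$.

To find them, scan the $T_a$ in order of decreasing size. Keep each set that is not contained in a set already kept, and stop after keeping $s$ sets. The time bound holds even if the answers are wrong. ◀

## 5 Efficient $\alpha$-Error Tolerant Algorithm

We combine Lemma 16 with a voting reduction of the kind used in [1, Section 5]. Take $H$ and $m$ from Lemma 5 with $k=rs+1$, and take an $(m,(s,r))$-CFF $A$ from Theorem 1.

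> **Learn**
> 1. For each $h\in H$, ask the queries of Lemma 16 for the function $f_h(y)=f(y_{h(1)},\dots,y_{h(n)})$. Let $g_h$ be the output, and let $V_h$ be its set of variables.
> 2. Let $X$ be the set of $i\in[n]$ such that $h(i)\in V_h$ for more than half of the maps $h$.
> 3. For each $h$ that maps $X$ bijectively onto $V_h$, rename the variables of $g_h$ by $(h|_X)^{-1}$.
> 4. Output the most frequent resulting formula.

**Figure 1.** The learning algorithm.

**Proof of Theorem 2.** Each $f_h$ is an $s$-term $r$-MDNF, and a query to $f_h$ is a query to $f$. The algorithm asks $|H|Q_0$ queries, all fixed in advance.

Let $\alpha=1/(10Q_0)$. Call $h$ *clean* if all its $Q_0$ answers are correct. At least $0.9|H|$ maps are clean, and for these $g_h=f_h$.

Let $X^*$ be the set of relevant variables of $f$, so that $|X^*|\le rs$. For each $i\in[n]$, at least $0.8|H|$ maps are both clean and injective on $X^*\cup\{i\}$. For these maps $V_h=h(X^*)$, so $h(i)\in V_h$ holds exactly when $i\in X^*$. Thus Step 2 finds $X=X^*$.

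Every clean map that is injective on $X^*$ produces $f$ in Step 3. There are at least $0.8|H|$ such maps, so Step 4 outputs $f$.

Finally, $m=d^{O(1)}$, $|H|=d^{O(1)}\log n$ and $Q_0\le\binom dr\Delta$, after enlarging the constants in $\Delta$. Writing down the queries takes time $O(n)$ each. Decoding takes time $(|A|+n)|H|d^{O(1)}$. This gives the stated bounds. ◀

## References

1. H. Abasi. Error-tolerant non-adaptive learning of a hidden hypergraph. *MFCS 2018*, LIPIcs 117, article 3.
2. H. Abasi, N. H. Bshouty, H. Mazzawi. Non-adaptive learning of a hidden hypergraph. *Theoretical Computer Science* 716:15–27, 2018.
3. N. Alon, O. Goldreich, J. Håstad, R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms* 3(3):289–304, 1992.
4. N. H. Bshouty. Linear time constructions of some $d$-restriction problems. *CIAC 2015*, 74–88.
5. N. H. Bshouty, A. Gabizon. Almost optimal cover-free families. *CIAC 2017*, 140–151.
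6. J. L. Carter, M. N. Wegman. Universal classes of hash functions. *JCSS* 18(2):143–154, 1979.
7. L. E. Celis, O. Reingold, G. Segev, U. Wieder. Balls and bins: smaller hash families and faster evaluation. *SIAM J. Computing* 42(3):1030–1050, 2013.
8. F. V. Fomin, D. Lokshtanov, F. Panolan, S. Saurabh. Efficient computation of representative families with applications in parameterized and exact algorithms. *J. ACM* 63(4), article 29, 2016.
9. P. Gopalan, D. M. Kane, R. Meka. Pseudorandomness via the discrete Fourier transform. *SIAM J. Computing* 47(6):2451–2487, 2018.
10. P. Gopalan, R. Meka, O. Reingold, L. Trevisan, S. Vadhan. Better pseudorandom generators from milder pseudorandom restrictions. *FOCS 2012*, 120–129.
11. D. Lokshtanov, F. Panolan, S. Saurabh, R. Sharma, M. Zehavi. Covering small independent sets and separators with applications to parameterized algorithms. arXiv:1705.01414.
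12. J. Naor, M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM J. Computing* 22(4):838–856, 1993.
13. M. Naor, L. J. Schulman, A. Srinivasan. Splitters and near-optimal derandomization. *FOCS 1995*, 182–191.
14. D. R. Stinson, R. Wei, L. Zhu. Some new bounds for cover-free families. *J. Combinatorial Theory A* 90(1):224–234, 2000.
15. D. C. Torney. Sets pooling designs. *Annals of Combinatorics* 3(1):95–101, 1999.
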